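\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Cov}{Cov}

\title{Nearly-matching approximation bounds in $L^p$ norm\\ for monotone networks with arbitrary activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

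\begin{abstract}
A neural network with nonnegative weights and non-decreasing activations is monotonic by construction. We determine, up to a logarithmic factor in the exponent, how large such a network must be to approximate all monotonic functions of $d$ variables in $L^p$ norm. The depth is unrestricted, and each neuron may have its own activation, chosen after seeing the target. For the uniform measure on $\{0,1\}^d$, the number of weights needed for a small error $\eps$ lies between $e^{c\Delta}$ and $e^{C\Delta\log(ed/\Delta)}$, where $\Delta=\sqrt{pd\log(1/\eps)}\leq d$. The lower bound also holds for the Lebesgue measure. At fixed accuracy the answer is $\exp(d^{1/2+o(1)})$, and it is attained by monotone Heaviside networks. Arguments based on the fat-shattering dimension give nothing in this setting. We replace them with a one-sided covering theorem that does not depend on the activations. Its proof rests on an entropy inequality for monotone couplings, which yields a removal lemma with polynomial bounds.
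\end{abstract}

\section{Introduction}

In many applications a prediction is required to be a non-decreasing function of its inputs. The usual way to guarantee this is to use a \emph{monotone network}, that is, a network with nonnegative weights and non-decreasing activations \cite{Sil97,DV10}. Such networks can approximate every continuous monotonic function, but the general constructions tabulate the target on a grid, and their size is at least exponential in the dimension \cite{DV10,MR22}. We ask how much of this cost remains when the error is measured on average, and how much can be saved by more depth or by better activations.

\paragraph{Setting and related works.}
Let $\cM^d$ be the set of coordinatewise non-decreasing functions from $[0,1]^d$ to $[0,1]$. Let $H_W^+$ be the set of functions computed by monotone networks with at most $W$ weights, over all architectures and all choices of activations. For a probability measure $\mu$ and $1\leq p<+\infty$, we study
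\begin{equation}\label{eq:error}
\cE_p(W,\mu)=\sup_{f\in\cM^d}\ \inf_{g\in H_W^+}\|f-g\|_{L^p(\mu)}\;.
\end{equation}

Achour, Foucault, Gerchinovitz and Malgouyres \cite{AFGM22} proved a general $L^p$ lower bound in terms of the packing number of the target set and the fat-shattering dimension of the approximating set. For fixed $d$, they deduced nearly optimal rates for the approximation of $\cM^d$ by Heaviside networks with weights of both signs. Their method needs a restriction on the activation, and with weights of both signs some restriction is unavoidable. Indeed, Maiorov and Pinkus \cite{MP99} constructed an increasing analytic sigmoid with which $O(d^2)$ weights approximate every continuous function arbitrarily well.

\paragraph{Existing bounds for monotone networks.}
Monotone networks with arbitrary activations are closely related to the \emph{monotone real circuits} of Pudl\'ak \cite{Pud97} and Haken and Cook \cite{HC99}; see \cite{HP18}. This model has a very large capacity. Rosenbloom \cite{Ros97} showed that $O(d)$ gates realize any labelling of a layer of the cube $\{0,1\}^d$, so direct counting arguments fail.

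Exponential lower bounds for monotone circuits are nevertheless available, starting from the approximation method of Razborov \cite{Raz85}; see \cite{Pud97,HC99} for real gates and \cite{CKR22,She26} for more recent bounds with Boolean gates. Mikulincer and Reichman \cite{MR22} used such results to prove sup norm lower bounds for monotone Heaviside networks. These arguments test the network on specially constructed inputs, which form a negligible part of the cube. Under product measures, Rossman proved lower bounds for monotone circuits that must succeed at two different densities \cite{Ros14}, and correlation bounds for monotone formulas \cite{Ros15}. None of these results determines the behavior of \eqref{eq:error}.

On the positive side, a monotone Boolean function can be approximated to fixed accuracy by a polynomial of degree $O(\sqrt d)$ \cite{BT96}, and even by a monotone function having a circuit of size $\exp(d^{1/2+o(1)})$ \cite{LRV22}. These representations use negative coefficients or negations.

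\paragraph{Main contributions and outline of the paper.}
In Section~\ref{sec:general} we prove a covering theorem that plays the role of a dimension bound (Theorem~\ref{thm:cover}). Every Boolean function computed by a small monotone network lies below a member of a fixed small family. In turn, that member rarely exceeds the output of the network on a slightly increased input. The family depends on neither the weights nor the activations.

In Section~\ref{sec:monotonic} we deduce a lower bound on \eqref{eq:error} and prove a nearly-matching upper bound (Theorem~\ref{thm:rate}). On the uniform cube, the error undergoes a transition:
\begin{itemize}
\item if $\log W=o(\sqrt d)$, it is $1/2-o(1)$, which is what a constant function achieves;
\item if $\log W/(\sqrt d\log d)\to+\infty$, it tends to $0$.
\end{itemize}
The two bounds remain within one logarithmic factor of each other, in terms of $\log W$, down to exponentially small errors. Thus monotone networks do not need size exponential in $d$ at fixed accuracy, while no activation brings them close to the Maiorov--Pinkus bound. The lower bound also holds for the Lebesgue measure. The upper bound is proved only on the cube. Two technical lemmas are proved in Appendix~\ref{sec:appendix}.

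\paragraph{Additional bibliographical remarks.}
Several ideas below come from earlier work. Discarding a few inputs at each gate is the principle of \cite{Raz85,HC99}, and the form of Theorem~\ref{thm:cover} is modelled on container theorems \cite{BMS15,ST15}. The Boolean case of our removal lemma is a bipartite version of a theorem of Friedgut and Regev \cite{FR18}, whose proof gives tower-type bounds. We need polynomial bounds. Our entropy inequality is a discrete, order-constrained analogue of the entropic transport inequalities of Conforti \cite{Con19}. The passage to real values resembles the range reduction of \cite{DGL99}. Our hard functions are a two-level variant of Talagrand's random DNF \cite{Tal96}, and the comparison of a planted structure with added noise appears in \cite{Ros14}. The upper bound extends the pseudo-complements of Berkowitz \cite{Ber82} (see also \cite{Dun89}) and uses Rosenbloom's encoding \cite{Ros97}.

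\paragraph{Definitions and notation.}
We write $[m]=\{1,\ldots,m\}$ and $\binom{m}{\leq D}=\sum_{j\leq D}\binom mj$. Subsets of $[m]$ are identified with points of $\{0,1\}^m$, so that $x\leq y$ means $x\subseteq y$ and $|x|$ is the number of ones. We denote by $\nu$ the uniform measure on $\{0,1\}^d$, by $\lambda$ the Lebesgue measure on $[0,1]^d$, and by $\KL$ the Kullback--Leibler divergence. The letters $c,C$ stand for positive absolute constants whose values may change.

As in \cite{AFGM22}, a network is a directed acyclic graph with $d$ input neurons and one affine output neuron, and skip connections are allowed. Its number of weights $W$ counts edges and biases; in particular $W\geq d$. It is \emph{monotone} if all edge weights are nonnegative and every hidden neuron applies its own non-decreasing function $\R\to\R$. Biases are unrestricted.

A \emph{monotone real circuit} of size $s$ is a sequence of functions $v_1,\ldots,v_s:\{0,1\}^m\to\R$ in which each $v_i$ is either a coordinate or of the form $\Gamma_i(v_j,v_l)$, with $j,l<i$ and $\Gamma_i:\R^2\to\R$ non-decreasing in each argument. It computes $v_s$. We let $\cC_{m,s}$ be the set of $\{0,1\}$-valued functions computed by such circuits. By padding, $\cC_{m,s}\subseteq\cC_{m,s+1}$. A neuron of a monotone network with $r$ incoming edges can be computed with $r$ gates.

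Finally, we fix $\kappa=1/32$. Let $X,R\in\{0,1\}^m$ be independent, with independent Bernoulli$(\kappa)$ coordinates, and set
\[
Y=X\cup R\;.
\]
We write $Q$ for the law of $(X,Y)$ and $Q_1,Q_2$ for its marginals. The support of $Q$ is exactly $\{(x,y):x\leq y\}$.

\section{A general covering bound for monotone networks}\label{sec:general}

\subsection{Main results}

The following theorem is proved in Section~\ref{sec:proofcover}.

\begin{theorem}\label{thm:cover}
There is an absolute constant $C$ such that, for all integers $m,s\geq2$ and all $\delta\in(0,1)$, there exists a set $\cH$ of functions from $\{0,1\}^m$ to $\{0,1\}$ with
\[
\log|\cH|\leq\Bigl(\frac{ms}{\delta}\Bigr)^{C}\binom{m}{\leq C\log(ms/\delta)}^{3}
\]
and with the following property. For every $g\in\cC_{m,s}$ there is $h\in\cH$ such that
\[
g\leq h\ \text{ everywhere}\qquad\text{and}\qquad\PP\bigl(h(X)>g(Y)\bigr)\leq\delta\;.
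\]
\end{theorem}

It is essential that $h$ be evaluated at $X$ and $g$ at the larger point $Y$. An ordinary cover of $\cC_{m,s}$ in $L^1(Q_1)$ would have to account for all labellings of a typical layer. Our main application, proved in Section~\ref{sec:monotonic}, is the following.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that the following holds for all $d\geq2$ and $1\leq p<+\infty$.
\begin{itemize}
\item[(i)] If $d\leq W\leq2^{cd}$ and $\mu\in\{\nu,\lambda\}$, then
\[
\cE_p(W,\mu)\geq\max\left\{\frac12-C\,\frac{\log W}{\sqrt d},\ \ c\exp\Bigl(-C\,\frac{\log^2W}{pd}\Bigr)\right\}.
\]
\item[(ii)] Let $0<\eps\leq1/4$ and assume that $\Delta:=\sqrt{pd\log(1/\eps)}\leq d$. If $\log W\geq C\Delta\log(ed/\Delta)$, then $\cE_p(W,\nu)\leq\eps$.
\end{itemize}
\end{theorem}

In terms of the least number $W_p(\eps)$ of weights such that $\cE_p(W,\nu)\leq\eps$, this reads as follows.

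\begin{coro}\label{cor:size}
There are absolute constants $\eps_0,c,C>0$ such that, whenever $\eps\leq\eps_0$ and $\Delta=\sqrt{pd\log(1/\eps)}\leq d$,
\[
c\,\Delta\leq\log W_p(\eps)\leq C\,\Delta\log(ed/\Delta)\;.
\]
Moreover, for every fixed $p$ and $\eps\in(0,1/2)$, we have $W_p(\eps)=\exp(d^{1/2+o(1)})$ as $d\to+\infty$. The last estimate remains true if all activations are required to be the Heaviside function.
\end{coro}

\subsection{Proof of Theorem \ref{thm:cover}}\label{sec:proofcover}

We will replace each gate with a function that has a short description. Each replacement has a small probability of error, and this probability may double at the next gate. To handle unbounded depth we need a way of resetting it, which is provided by the removal lemma below (Proposition~\ref{prop:removal}).

We start from a strong data processing inequality of a standard type (see \cite{Rag16}). It is proved in Appendix~\ref{sec:sdpi}. What matters is that the constant is strictly less than $1/2$.

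\begin{lemma}\label{lem:sdpi}
For a law $\pi$ on $\{0,1\}^n$, let $T\pi$ be the law obtained by deleting each element of a set drawn from $\pi$ independently with probability $1/2$. For every $\theta\in(0,1)$ there is $\gamma<1/2$ such that, for all $n$ and $\pi$,
\[
\KL(T\pi\,\|\,T\pi_\theta)\leq\gamma\KL(\pi\,\|\,\pi_\theta),\qquad\text{where }\pi_\theta=\mathrm{Bernoulli}(\theta)^{\otimes n}.
\]
\end{lemma}

Call a coupling \emph{monotone} if it is supported on $\{x\leq y\}$. The next result says that, if two laws admit any monotone coupling, then they admit one whose entropy cost is controlled by the marginals alone.

\begin{prop}\label{prop:transport}
There is an absolute constant $K$ such that any two laws $\alpha,\beta$ on $\{0,1\}^m$ that have a monotone coupling also have a monotone coupling $\pi$ with
\[
\KL(\pi\,\|\,Q)\leq K\bigl(\KL(\alpha\,\|\,Q_1)+\KL(\beta\,\|\,Q_2)\bigr)\;.
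\]
\end{prop}

\begin{proof}
By compactness, we can choose a monotone coupling $\pi$ of $\alpha$ and $\beta$ that minimizes $I:=\KL(\pi\|Q)$. This quantity is finite. Given a pair $x\leq y$, draw a midpoint $z$ by adding each element of $y\setminus x$ to $x$ independently with probability $1/2$. This extends both $\pi$ and $Q$ to laws on triples $x\leq z\leq y$. We denote by $I_x,I_y,I_z,I_{xz},I_{zy}$ the divergences between the corresponding marginals of the two extended laws.

Under $Q$, the points $x$ and $y$ are independent given $z$. Indeed, the coordinates are independent, $z_i=0$ determines $x_i$, and $z_i=1$ determines $y_i$. Therefore the law $\pi'(x,z,y)=\pi(x,z)\pi(z,y)/\pi(z)$ satisfies
\[
\KL(\pi'\,\|\,Q)=I_{xz}+I_{zy}-I_z\;.
\]
The $(x,y)$-marginal of $\pi'$ is again a monotone coupling of $\alpha$ and $\beta$. By minimality of $\pi$ and by data processing,
\begin{equation}\label{eq:glue}
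I\leq I_{xz}+I_{zy}\;.
\end{equation}

Under $Q$ and given $x$, the set $y\setminus x$ has independent Bernoulli$(\kappa)$ coordinates outside $x$. Under both laws, $z\setminus x$ is obtained from $y\setminus x$ by the operation $T$. The chain rule and Lemma~\ref{lem:sdpi} give
\[
I_{xz}\leq I_x+\gamma(I-I_x)\leq I_x+\gamma I\;.
\]
Likewise, under $Q$ and given $y$, the set $y\setminus x$ has independent Bernoulli$\bigl(\frac{1-\kappa}{2-\kappa}\bigr)$ coordinates inside $y$, and $y\setminus z$ is obtained from it by $T$. Hence $I_{zy}\leq I_y+\gamma I$, where we take for $\gamma<1/2$ the larger of the two constants. Inserting both bounds in \eqref{eq:glue} yields $I\leq(I_x+I_y)/(1-2\gamma)$.
\end{proof}

\begin{prop}[Removal lemma]\label{prop:removal}
Let $u,v:\{0,1\}^m\to\R\cup\{+\infty\}$ satisfy $\PP\bigl(u(X)>v(Y)\bigr)\leq\theta$, with $\theta>0$. Then there are sets $A,B\subseteq\{0,1\}^m$ with
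\[
Q_1(A)+Q_2(B)\leq(m+1)\,\theta^{1/(2K)}
\]
such that $u(x)\leq v(y)$ for \emph{all} pairs $x\leq y$ with $x\notin A$ and $y\notin B$.
\end{prop}

\begin{proof}
Only the order of the values matters, so we may assume that they are integers written with $m+1$ binary digits. Let $u^{(j)},v^{(j)}$ be the integers formed by their $j$ leading digits. We delete points $x$ and points $y$ in $m+1$ rounds, so that after round $j$,
\begin{equation}\label{eq:prefix}
u^{(j)}(x)\leq v^{(j)}(y)\quad\text{for all remaining pairs }x\leq y\;.
\end{equation}
This is trivial for $j=0$. Assume it holds for $j$, and consider the bipartite graph of remaining pairs $x\leq y$ with $u^{(j+1)}(x)>v^{(j+1)}(y)$. On each edge we have $u^{(j)}(x)=v^{(j)}(y)$, the next digit of $u(x)$ is $1$, and the next digit of $v(y)$ is $0$.

Weight the two sides by $Q_1$ and $Q_2$, and let $\omega$ be the least weight of a vertex cover. Suppose $\omega>0$. By the max-flow min-cut theorem, there is a nonnegative measure of mass $\omega$ on the edges whose marginals are at most $Q_1$ and $Q_2$. After normalization, it is a monotone coupling of two laws $\alpha\leq Q_1/\omega$ and $\beta\leq Q_2/\omega$, and $\E_\alpha u^{(j)}=\E_\beta v^{(j)}$. Proposition~\ref{prop:transport} provides a monotone coupling $\pi$ of the same laws with $\KL(\pi\|Q)\leq2K\log(1/\omega)$.

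By \eqref{eq:prefix} and the equality of expectations, $u^{(j)}(x)=v^{(j)}(y)$ holds $\pi$-almost surely. The next digits are still $1$ and $0$, since this is a property of the marginals. Thus $\pi$ is supported on $\{u(x)>v(y)\}$, which forces $\KL(\pi\|Q)\geq\log(1/\theta)$. We conclude that $\omega\leq\theta^{1/(2K)}$. Deleting the cover gives \eqref{eq:prefix} for $j+1$, and we let $A,B$ collect all deleted points.
\end{proof}

The last ingredient provides the short descriptions. It is proved in Appendix~\ref{sec:sketch} by low-degree truncation and sampling.

\begin{lemma}\label{lem:sketch}
Let $m\geq2$ and $\eta\in(0,1)$. There are an integer
\[
1\leq n\leq(m/\eta)^C\binom{m}{\leq C\log(m/\eta)}
\]
and a set $\cJ$ of at most $2^{mn}$ maps from $\{0,1\}^m$ to $[n+1]$ with the following property. For every $v:\{0,1\}^m\to\R\cup\{+\infty\}$, there exist $J\in\cJ$ and $t_1,\ldots,t_{n+1}\in\R\cup\{+\infty\}$ such that $u(x):=t_{J(x)}$ satisfies
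\[
\PP\bigl(u(X)>v(Y)\bigr)\leq3\eta\qquad\text{and}\qquad\PP\Bigl(u(X)<\min_{y\geq X}v(y)\Bigr)\leq\eta\;.
\]
\end{lemma}

\begin{proof}[Proof (of Theorem \ref{thm:cover})]
Set $\eta=(\delta/(ms))^{C_0}$ and $\eta'=(m+1)(6\eta)^{1/(2K)}$, with an absolute constant $C_0$ large enough that $s(\eta'+\eta)+3\eta\leq\delta$. Let $v_1,\ldots,v_s$ be a circuit computing $g$. For a set $E$, we write $v^E$ for the function equal to $+\infty$ on $E$ and to $v$ elsewhere. We extend each $\Gamma_i$ by the value $+\infty$ when one of its arguments is $+\infty$.

\textbf{Part 1: replacing the gates.} We construct sets $\emptyset=E_0\subseteq E_1\subseteq\cdots\subseteq E_s$ and functions $u_1,\ldots,u_s$ such that
\begin{equation}\label{eq:invariant}
\PP\bigl(u_i(X)>v_i(Y),\ Y\notin E_i\bigr)\leq3\eta\;.
\end{equation}
If $v_i$ is a coordinate, we take $u_i=v_i$ and $E_i=E_{i-1}$.

Otherwise $v_i=\Gamma_i(v_j,v_l)$, and we put $w_i=\Gamma_i(u_j,u_l)$. Since $\Gamma_i$ is non-decreasing, $w_i(x)>v_i(y)$ implies $u_j(x)>v_j(y)$ or $u_l(x)>v_l(y)$. By \eqref{eq:invariant},
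\[
\PP\bigl(w_i(X)>v_i^{E_{i-1}}(Y)\bigr)\leq6\eta\;.
\]
Proposition~\ref{prop:removal} gives sets $A_i,B_i$ with $Q_1(A_i)+Q_2(B_i)\leq\eta'$ such that, for $E_i:=E_{i-1}\cup B_i$,
\[
w_i(x)\leq\min_{y\geq x}v_i^{E_i}(y)\qquad\text{for all }x\notin A_i\;.
\]
Let $u_i$ be given by Lemma~\ref{lem:sketch} applied to $v_i^{E_i}$. Then \eqref{eq:invariant} holds, and
\begin{equation}\label{eq:check}
\PP\bigl(u_i(X)<w_i(X)\bigr)\leq Q_1(A_i)+\eta\;.
\end{equation}

\textbf{Part 2: the function $h$.} Set $h(x)=0$ if $u_s(x)<1$ and $u_i(x)\geq w_i(x)$ at every gate that is not a coordinate. Set $h(x)=1$ otherwise. If $h(x)=0$, an induction on $i$ gives $v_i(x)\leq u_i(x)$ for all $i$, so $g(x)=0$. Hence $g\leq h$.

If $h(X)=1$ and $g(Y)=0$, then one of the events in \eqref{eq:check} occurs, or $Y\in E_s$, or the event in \eqref{eq:invariant} occurs for $i=s$. The total probability is at most $s(\eta'+\eta)+3\eta\leq\delta$.

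\textbf{Part 3: counting.} Each $u_i(x)$ is a function of an index $J_i(x)\in[n+1]$, where $J_i\in\cJ$ or $J_i$ is one plus a coordinate. Whether $u_i(x)\geq w_i(x)$ depends only on $(J_i(x),J_j(x),J_l(x))$, and is therefore described by a subset of $[n+1]^3$. Whether $u_s(x)<1$ is described by a subset of $[n+1]$. Together with the maps $J_i$ and the wiring of the circuit, these subsets determine $h$. The set $\cH$ of all functions so obtained thus satisfies
\[
\log_2|\cH|\leq s\bigl(\log_2(m+s^2)+mn+(n+1)^3\bigr)+n+1\;.
\]
The bound on $n$ from Lemma~\ref{lem:sketch} concludes the proof.
\end{proof}

\section{Approximation of monotonic functions by monotone networks}\label{sec:monotonic}

\subsection{Warmup: random sets against noise}

We first show that a small circuit which accepts many sets from a random list must also accept pure noise of about twice the density. In the sequel, $m$ is a multiple of $64$,
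\[
k=\kappa m=m/32,\qquad N=2^{k/2},
\]
and $S$ is a uniformly random subset of $[m]$ of size $k$, independent of $R$.

\begin{lemma}\label{lem:local}
There are absolute constants $c_1\in(0,1/256)$ and $m_0$ such that the following holds for $m\geq m_0$. Let $S_1,\ldots,S_N$ be independent copies of $S$. With probability at least $1-e^{-\sqrt N}$, every $g\in\cC_{m,\lfloor2^{c_1m}\rfloor}$ satisfies
\[
\frac1N\sum_{j=1}^Ng(S_j)\leq\E\,g(S\cup R)+2^{-c_1m}\;.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:cover} with $s=\lfloor2^{c_1m}\rfloor$ and $\delta=2^{-2c_1m}$. For large $m$ we have $ms/\delta\leq2^{4c_1m}$. Since $\binom m{\leq tm}\leq(e/t)^{tm}$ for $0<t\leq 1$, a small enough $c_1$ ensures that $\log|\cH|\leq2^{m/256}=N^{1/4}$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\sqrt N}$,
\[
\frac1N\sum_{j=1}^Nh(S_j)\leq\E\,h(S)+N^{-1/4}\qquad\text{for all }h\in\cH\;.
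\]
Let $h$ be associated with $g$. The law of $S$ is that of $X$ conditioned on $|X|=k$. This event has probability at least $1/(m+1)$, because $k$ is the mode of $|X|$. Hence $\E\,h(S)\leq\E\,g(S\cup R)+(m+1)\delta$. We conclude using $g\leq h$ and the inequality $N^{-1/4}+(m+1)\delta\leq2^{-c_1m}$, which holds for large $m$.
\end{proof}

\subsection{Lower bound in $L^p$ norm}

To obtain a lower bound under $\nu$, we place independent lists at many random positions in the cube. There are enough positions to hide the added noise, and few enough that this noise rarely completes a set from any list.

Let $\cB_W$ be the set of Boolean functions on $\{0,1\}^d$ of one of the forms
\[
x\mapsto\one\{g(x)\geq t\}\qquad\text{or}\qquad x\mapsto\one\bigl\{g\bigl((x+\xi)/2\bigr)\geq t\bigr\},
\]
with $g\in H_W^+$, $t\in\R$ and $\xi\in[0,1)^d$.

\begin{prop}\label{prop:lower}
If $2\leq d\leq W\leq2^{cd}$, there are monotone functions $f_1,f_2:\{0,1\}^d\to\{0,1\}$ such that, for all $g\in\cB_W$,
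\[
\nu(f_1\neq g)\geq c\exp\Bigl(-C\,\frac{\log^2W}{d}\Bigr)\qquad\text{and}\qquad\nu(f_2\neq g)\geq\frac12-C\,\frac{\log W}{\sqrt d}\;.
\]
\end{prop}

\begin{proof}
\textbf{Part 1: construction.} We may enlarge $m_0$ by an absolute constant whenever needed. Let $m\geq m_0$ be the least multiple of $64$ such that $2^{c_1m}\geq4W$. Then $m\leq C\log W$, and $m\leq d$ if $c$ is small enough. Set
\[
b=\lfloor d/m\rfloor\qquad\text{and}\qquad\Lambda=\exp\Bigl(\frac{m}{256\,b}\Bigr).
\]
Note that
\begin{equation}\label{eq:Lambda}
\Lambda\leq\exp\Bigl(\frac{m^2}{128\,d}\Bigr)\qquad\text{and}\qquad\Lambda\leq e^{m/256}=e^{k/8}\leq N^{2/5}\;.
\end{equation}
We identify $mb$ of the $d$ coordinates with $[m]\times[b]$. For $\tau\in[b]^m$ and $U\subseteq[m]$, let $\tau(U)=\{(i,\tau_i):i\in U\}$.

Let $M\leq8N$ be a positive integer, to be chosen later. Draw $\tau^1,\ldots,\tau^M$ uniformly in $[b]^m$, and copies $S_{a,j}$ of $S$ for $a\in[M]$ and $j\in[N]$, all independently. We call the sets $\tau^a(S_{a,j})$ \emph{terms}, and we let $Z(x)$ be the number of terms contained in $x\in\{0,1\}^d$, counted with multiplicity. Its mean under $\nu$ is $\zeta=MN2^{-k}=M/N$.

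With these choices fixed, let $x\sim\nu$, and let $a$ and $j$ be uniform. We define two densities with respect to $\nu$:
\[
L_1\ \text{ is the density of }\ x\cup\tau^a(S_{a,j}),\qquad L_0\ \text{ is the density of }\ x\cup\tau^a(S\cup R)\;.
\]
For a fixed set $U$, the density of $x\cup U$ is $2^{|U|}\one\{U\subseteq\cdot\}$. In particular $L_1=Z/\zeta$. In this proof, inner products and norms are those of $L^2(\nu)$.

For $g\in\cB_W$ and fixed $x$ and $a$, the function $U\mapsto g(x\cup\tau^a(U))$ belongs to $\cC_{m,4W}$. Indeed, it needs $m$ coordinates, $d$ gates for the inputs of the network, at most $W$ gates for the neurons, and one threshold. We apply Lemma~\ref{lem:local} to each of the $M$ lists and average over $x$ and $a$. With probability at least $1-8Ne^{-\sqrt N}\geq3/4$, this gives
\begin{equation}\label{eq:compare}
\langle g,L_1-L_0\rangle\leq2^{-c_1m}\leq\frac1{4d}\qquad\text{for all }g\in\cB_W\;.
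\end{equation}

\textbf{Part 2: second moments.} We claim that, in expectation over the construction,
\begin{equation}\label{eq:moments}
\E\|L_0\|^2\leq\Lambda+\frac{N^{2/5}}M,\qquad\E\langle L_0,L_1\rangle\leq\Lambda+\frac{N^{2/5}}M,\qquad\E\|L_1\|^2\leq\Lambda+\frac{N^{2/5}}M+\frac1\zeta\;.
\end{equation}
The inner product of the densities of $x\cup U$ and $x\cup U'$ equals $2^{|U\cap U'|}$. Say that a random set $U$ is \emph{$q$-spread} if $\PP(F\subseteq U)\leq q^{|F|}$ for every set $F$. If $U$ and $U'$ are independent $q$-spread subsets of a set of size $r$, then
\[
\E\,2^{|U\cap U'|}=\sum_F\PP(F\subseteq U)\,\PP(F\subseteq U')\leq(1+q^2)^r\;.
\]
Both $S$ and $S\cup R$ are $2\kappa$-spread. Their images under a uniform $\tau$ are therefore $(2\kappa/b)$-spread.

Expand each inner product in \eqref{eq:moments} as an average over two independent choices of indices, and recall that $4\kappa^2=1/256$.
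\begin{itemize}
\item Choices with $a\neq a'$ contribute at most $(1+4\kappa^2/b^2)^{mb}\leq\Lambda$.
\item Choices with $a=a'$ and two independent subsets of $[m]$ have probability at most $1/M$. Their conditional expectation is at most $(1+4\kappa^2)^m\leq N^{2/5}$.
\item The only remaining case is $(a,j)=(a',j')$ in $\|L_1\|^2$. It contributes $2^k/(MN)=1/\zeta$.
\end{itemize}
This proves \eqref{eq:moments}.

\textbf{Part 3: the function $f_1$.} Take $M=\lfloor N/(32\Lambda)\rfloor$ and $f_1=\one\{Z\geq1\}$. By \eqref{eq:Lambda}, for large $m_0$ we have $M\geq N^{2/5}$ and $1/(64\Lambda)\leq\zeta\leq1/(32\Lambda)$. Since $f_1\leq\zeta L_1$, the bounds \eqref{eq:moments} give
\[
\E\langle f_1,L_0\rangle\leq\frac1{16}\qquad\text{and}\qquad\E\|L_1-L_0\|^2\leq\E\|L_1\|^2+\E\|L_0\|^2\leq68\Lambda\;.
\]
By Markov's inequality, there is an outcome for which \eqref{eq:compare} holds, $\langle f_1,L_0\rangle\leq1/4$, and $\|L_1-L_0\|^2\leq272\Lambda$. As $\langle f_1,L_1\rangle=1$, every $g\in\cB_W$ then satisfies
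\[
\frac12\leq\langle f_1-g,L_1-L_0\rangle\leq\sqrt{272\,\Lambda\,\nu(f_1\neq g)}\;.
\]
The first claim follows from \eqref{eq:Lambda} and $m\leq C\log W$.

\textbf{Part 4: the function $f_2$.} We may assume that $m\leq\sqrt d$, since the second claim is trivial otherwise. Then $\Lambda-1\leq m^2/(64d)$. Take $M=8N$, so that $\zeta=8$ and $N^{2/5}/M\leq2^{-c_1m}\leq1/(4d)$. By \eqref{eq:moments},
\[
\E\|L_1-1\|^2\leq\frac14\qquad\text{and}\qquad\E\|L_0-1\|^2\leq\frac{m^2}{4d}\;.
\]
Hence there is an outcome for which \eqref{eq:compare} holds, $\|L_1\|^2\leq2$, and $\|L_0-1\|\leq m/\sqrt d$. By the Cauchy--Schwarz inequality, $\nu(Z\geq1)\geq\|L_1\|^{-2}\geq1/2$. Each term is contained in $x$ with probability $2^{-k}$. Adding terms one at a time, we thus find a subfamily such that the indicator $f_2$ of containing one of its members satisfies $|\E_\nu f_2-1/2|\leq2^{-k}$.

The function $Z-f_2$ is non-decreasing, and so is every $g\in\cB_W$. Harris' inequality \cite{Har60} states that non-decreasing functions are nonnegatively correlated under a product measure. Together with \eqref{eq:compare}, it gives
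\[
\Cov_\nu(g,f_2)\leq\Cov_\nu(g,Z)=8\langle g,L_1-1\rangle\leq8\Bigl(\frac1{4d}+\frac m{\sqrt d}\Bigr)\leq\frac{9m}{\sqrt d}\;.
\]
Therefore
\[
\nu(f_2\neq g)=\E_\nu f_2\,(1-\E_\nu g)+(1-\E_\nu f_2)\,\E_\nu g-2\Cov_\nu(g,f_2)\geq\frac12-2^{-k}-\frac{18m}{\sqrt d}\;.
\]
Since $2^{-k}\leq1/d$, the proof is complete.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:rate}(i))]
We extend $f\in\{f_1,f_2\}$ to an element of $\cM^d$ by first replacing each coordinate $x_i$ with $\one\{x_i\geq1/2\}$. Let $g\in H_W^+$ and $t\in\R$. The bounds of Proposition~\ref{prop:lower} hold for $\mu(f\neq\one\{g\geq t\})$ with both choices of $\mu$. For $\mu=\nu$ this is immediate. For $\mu=\lambda$, write a uniform point as $(x+\xi)/2$, with $x\sim\nu$ and $\xi$ uniform in $[0,1)^d$, and condition on $\xi$.

Since $f$ is $\{0,1\}$-valued, we have pointwise
\[
|f-g|\geq\tfrac12\,\one\bigl\{f\neq\one\{g\geq\tfrac12\}\bigr\}\qquad\text{and}\qquad|f-g|\geq\int_0^1\one\bigl\{f\neq\one\{g\geq t\}\bigr\}\,dt\;.
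\]
We use the first inequality for $f_1$. We use the second one for $f_2$, together with $\|\cdot\|_{L^p(\mu)}\geq\|\cdot\|_{L^1(\mu)}$.
\end{proof}

\begin{remark}
The functions $f_1,f_2$ are disjunctions of at most $8\cdot2^k\leq W^C$ terms. On the cube, they are computed exactly by monotone Heaviside networks with two hidden layers and $W^C$ weights. For these targets, unlimited depth and arbitrary activations therefore bring at most a polynomial saving.
\end{remark}

\subsection{Nearly-matching upper bound in $L^p$ norm}

Most of the mass of $\nu$ lies on $O(\sqrt d)$ layers. We show that negated inputs can be eliminated on a band of layers, at a cost governed by the thickness of the band.

\begin{prop}\label{prop:band}
Let $f:\{0,1\}^d\to\{0,1\}$ be monotone. Let $\Phi:\{0,1\}^{2d}\to\{0,1\}$ be computed by a monotone network with $w$ weights, and assume that $\Phi(x,\one-x)=f(x)$ for all $x$. Let $0\leq k_0\leq k_1\leq d$ be integers and $r=k_1-k_0+1$. Then there is a monotone network with at most
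\[
C\,w\,r\binom d{\leq r}
\]
weights that is $\{0,1\}$-valued on the cube and equals $f(x)$ whenever $k_0\leq|x|\leq k_1$. It uses only the activations of $\Phi$ and the Heaviside function.
\end{prop}

\begin{proof}
Define recursively
\[
g_0(x)=\one\{|x|>k_1\},\qquad g_{j+1}(x)=\Phi\bigl(x,\ g_j(x\cup\{1\}),\ldots,g_j(x\cup\{d\})\bigr)\;.
\]
We prove by induction on $j$ that
\begin{itemize}
\item[(a)] if $f(x)=0$ and $|x|\leq k_1$, then $g_j(x)=0$;
\item[(b)] if $f(x)=1$ and $|x|>k_1-j$, then $g_j(x)=1$.
\end{itemize}
Both statements are clear for $j=0$. Assume that they hold for $j$, and write $z_i=g_j(x\cup\{i\})$.

Let $f(x)=0$ and $|x|\leq k_1$. For $i\in x$ we have $z_i=g_j(x)=0$. Hence $z\leq\one-x$, and $g_{j+1}(x)\leq\Phi(x,\one-x)=0$.

Let $f(x)=1$ and $|x|>k_1-j-1$. For $i\notin x$ we have $f(x\cup\{i\})=1$ and $|x\cup\{i\}|>k_1-j$, so $z_i=1$. Hence $z\geq\one-x$, and $g_{j+1}(x)\geq\Phi(x,\one-x)=1$.

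It follows that $g_r=f$ on the band. To compute $g_r$, it suffices to compute $g_j(x\cup U)$ for all $0\leq j\leq r$ and all $U\subseteq[d]$ with $|U|\leq r-j$. Each of these values costs one Heaviside neuron if $j=0$. If $j\geq1$, it costs one copy of $\Phi$, whose constant inputs are absorbed in the biases and whose output is thresholded at $1/2$. Since $w\geq2d$, this gives the announced size.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:rate}(ii))]
For any Boolean $f$, Rosenbloom's encoding gives a function $\Phi$ as in Proposition~\ref{prop:band} with $w\leq Cd$. Namely, let $n(x)=\sum_i2^{i-1}x_i$. The map $n(x)\mapsto n(x)+f(x)$ is non-decreasing on $\{0,\ldots,2^d-1\}$, so it extends to a non-decreasing function $\sigma$ on $\R$. Since $n(x)+n(\one-x)=2^d-1$, we can take
\[
\Phi(x,z)=\one\bigl\{\sigma(n(x))+n(z)\geq2^d\bigr\}\;.
\]

Now let $f\in\cM^d$ and $q=\lceil2/\eps\rceil$. Apply Proposition~\ref{prop:band} to each function $\one\{f\geq j/q\}$, $j\in[q]$, on the band $\bigl||x|-d/2\bigr|\leq\Delta$. Let $g$ be the average of the $q$ resulting networks. Then $|f-g|\leq\eps/2$ on the band, and $|f-g|\leq1$ on the whole cube. By Hoeffding's inequality, the complement of the band has measure at most $2e^{-2\Delta^2/d}=2\eps^{2p}\leq(\eps/2)^p$. Hence $\|f-g\|_{L^p(\nu)}\leq\eps$.

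The band has $r\leq3\Delta$ layers, and $\binom d{\leq3\Delta}\leq(ed/\Delta)^{3\Delta}$. Moreover $\sqrt d\leq\Delta$ and $\log(1/\eps)\leq\Delta^2/d\leq\Delta$, so that $qdr\leq e^{C\Delta}$. The network therefore has at most $\exp\bigl(C\Delta\log(ed/\Delta)\bigr)$ weights.
\end{proof}

For the Heaviside activation we use the following consequence of the proper learning algorithm of Lange, Rubinfeld and Vasilyan.

\begin{prop}[\cite{LRV22}]\label{prop:lrv}
Fix $\delta>0$. For every monotone $f:\{0,1\}^d\to\{0,1\}$, there is a monotone $f':\{0,1\}^d\to\{0,1\}$ with $\nu(f\neq f')\leq\delta$ that is computed by a Boolean circuit (with negations) of size $\exp(\sqrt d\,\log^{O(1)}d)$.
\end{prop}

\begin{proof}[Proof (of Corollary \ref{cor:size})]
The upper bound in the display is Theorem~\ref{thm:rate}(ii). For the lower bound, let $W=W_p(\eps)$. If $W>2^{cd}$ there is nothing to prove, since $\Delta\leq d$. Otherwise Theorem~\ref{thm:rate}(i) gives $\log(c/\eps)\leq C\log^2W/(pd)$. For $\eps\leq c^2$ this yields $\Delta^2\leq2C\log^2W$.

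For fixed $\eps<1/2$ and large $d$, Theorem~\ref{thm:rate}(i) also gives $\log W_p(\eps)\geq(1/2-\eps)\sqrt d/C$. It remains to prove the upper bound with Heaviside networks. Let $\eps'=\eps/2$, and repeat the previous proof with accuracy $\eps'$, after replacing each level function $\one\{f\geq j/q\}$ with the function $f'$ of Proposition~\ref{prop:lrv} for $\delta=(\eps')^p$. This adds at most $\eps'$ to the error.

By De Morgan's laws, the negations in the circuit for $f'$ can be moved to the inputs at the cost of doubling its size. The remaining AND and OR gates are Heaviside neurons with nonnegative weights, and they compute a function $\Phi$ with $\Phi(x,\one-x)=f'(x)$. Proposition~\ref{prop:band} multiplies the size by $\exp(O(\sqrt d\log d))$, which concludes the proof.
\end{proof}

\begin{remark}[Comparison with the fat-shattering approach]
Any labelling of the middle layer of the cube extends to a monotone function. By Proposition~\ref{prop:band} with $r=1$, or by \cite{Ros97}, the set $H_W^+$ thus has $\frac12$-fat-shattering dimension at least $\binom d{\lfloor d/2\rfloor}$ already for $W=Cd^2$. This dimension is within a factor $O(\sqrt d)$ of the number of points in the cube, yet such networks have worst-case error $1/2-o(1)$. The lower bound of \cite[Theorem~1]{AFGM22} cannot detect this. Theorem~\ref{thm:cover} does, because it compares the behavior of a network on different layers.
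\end{remark}

\section{Conclusion and open questions}

On the uniform cube, monotone networks need about $\exp\bigl(\sqrt{pd\log(1/\eps)}\bigr)$ weights to approximate all monotonic functions with $L^p$ error $\eps$, up to one logarithmic factor in the exponent, when the depth and the activations are free. At fixed accuracy, the Heaviside activation already attains the optimal exponent $d^{1/2+o(1)}$.

Three questions are not settled here. The first is whether the factor $\log(ed/\Delta)$ in Corollary~\ref{cor:size} is needed. The second is whether the upper bound extends to the Lebesgue measure. Proposition~\ref{prop:band} does not give this, because typical comparable points of a fine grid can differ in most coordinates. The third is whether the lower bound can be attained by an explicit function. Our hard functions are random, and randomness of the lists is used in Lemma~\ref{lem:local} to control the whole family $\cH$ at once.

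\begin{thebibliography}{AFGM22}
\bibitem[AFGM22]{AFGM22} E.~M. Achour, A. Foucault, S. Gerchinovitz and F. Malgouyres. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. \emph{NeurIPS}, 2022. arXiv:2206.04360.
\bibitem[Ber82]{Ber82} S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
\bibitem[BMS15]{BMS15} J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28, 2015.
\bibitem[BT96]{BT96} N.~H. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. \emph{J. ACM}, 43, 1996.
\bibitem[CKR22]{CKR22} B.~P. Cavalar, M. Kumar and B. Rossman. Monotone circuit lower bounds from robust sunflowers. \emph{Algorithmica}, 84, 2022.
\bibitem[Con19]{Con19} G. Conforti. A second order equation for Schr\"odinger bridges with applications to the hot gas experiment and entropic transportation cost. \emph{Probab. Theory Related Fields}, 174, 2019.
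\bibitem[DGL+99]{DGL99} Y. Dodis, O. Goldreich, E. Lehman, S. Raskhodnikova, D. Ron and A. Samorodnitsky. Improved testing algorithms for monotonicity. \emph{RANDOM}, 1999.
\bibitem[Dun89]{Dun89} P.~E. Dunne. On monotone simulations of nonmonotone networks. \emph{Theoret. Comput. Sci.}, 66, 1989.
\bibitem[DV10]{DV10} H. Daniels and M. Velikova. Monotone and partially monotone neural networks. \emph{IEEE Trans. Neural Networks}, 21, 2010.
\bibitem[FR18]{FR18} E. Friedgut and O. Regev. Kneser graphs are like Swiss cheese. \emph{Discrete Analysis}, 2018.
\bibitem[Har60]{Har60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem[HC99]{HC99} A. Haken and S.~A. Cook. An exponential lower bound for the size of monotone real circuits. \emph{J. Comput. System Sci.}, 58, 1999.
\bibitem[HP18]{HP18} P. Hrube\v{s} and P. Pudl\'ak. A note on monotone real circuits. \emph{Inform. Process. Lett.}, 131, 2018.
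\bibitem[LRV22]{LRV22} J. Lange, R. Rubinfeld and A. Vasilyan. Properly learning monotone functions via local correction. \emph{FOCS}, 2022.
\bibitem[MP99]{MP99} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.
\bibitem[MR22]{MR22} D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. \emph{NeurIPS}, 2022. arXiv:2207.05275.
\bibitem[Pud97]{Pud97} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic}, 62, 1997.
\bibitem[Rag16]{Rag16} M. Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem[Raz85]{Raz85} A.~A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 281, 1985.
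\bibitem[Ros97]{Ros97} A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. \emph{Inform. Process. Lett.}, 61, 1997.
\bibitem[Ros14]{Ros14} B. Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM J. Comput.}, 43, 2014.
\bibitem[Ros15]{Ros15} B. Rossman. Correlation bounds against monotone NC$^1$. \emph{CCC}, 2015.
\bibitem[She26]{She26} K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.
\bibitem[Sil97]{Sil97} J. Sill. Monotonic networks. \emph{NIPS}, 1997.
\bibitem[ST15]{ST15} D. Saxton and A. Thomason. Hypergraph containers. \emph{Invent. Math.}, 201, 2015.
\bibitem[Tal96]{Tal96} M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.
\end{thebibliography}

\appendix

\section{Main results: technical details}\label{sec:appendix}

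\subsection{Proof of Lemma \ref{lem:sdpi}}\label{sec:sdpi}

Let $\kl$ denote the divergence between Bernoulli laws. For $t\in[0,1]$, set $a(t)=\kl(t/2\,\|\,\theta/2)$ and $b(t)=\kl(t\,\|\,\theta)$. Both functions vanish at $\theta$ together with their first derivatives, and on $(0,1)$,
\[
\frac{a''(t)}{b''(t)}=\frac{1-t}{2-t}<\frac12\;.
\]
The function $b/2-a$ is therefore strictly convex, and $a(t)<b(t)/2$ for all $t\in[0,1]\setminus\{\theta\}$. The ratio $a/b$ extends continuously to $t=\theta$, where it equals $(1-\theta)/(2-\theta)<1/2$. By compactness, $a\leq\gamma b$ for some $\gamma<1/2$.

Now let $U\sim\pi$, and let $V\sim T\pi$ be obtained from $U$ by the random deletions. Put $p_i=\PP(U_i=1\mid U_{<i})$ and $p_i'=\PP(U_i=1\mid V_{<i})$. Then $p_i'=\E[p_i\mid V_{<i}]$ and $\PP(V_i=1\mid V_{<i})=p_i'/2$. By the chain rule and the convexity of $b$,
\[
\KL(T\pi\,\|\,T\pi_\theta)=\sum_i\E\,a(p_i')\leq\gamma\sum_i\E\,b(p_i')\leq\gamma\sum_i\E\,b(p_i)=\gamma\KL(\pi\,\|\,\pi_\theta)\;.
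\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:sketch}}\label{sec:sketch}

\textbf{Step 1: truncation.} Let $\chi(X_i)$ and $\psi(Y_i)$ be the variables $X_i$ and $Y_i$ normalized to have mean $0$ and variance $1$. Their correlation $\rho\in(0,1)$ is an absolute constant. The products $\chi_F=\prod_{i\in F}\chi(x_i)$ and $\psi_F=\prod_{i\in F}\psi(y_i)$, for $F\subseteq[m]$, form orthonormal bases of $L^2(Q_1)$ and $L^2(Q_2)$. Moreover $\E[\psi_F(Y)\mid X]=\rho^{|F|}\chi_F(X)$.

Let $D$ be the least integer such that $(m+1)^2\rho^{2D}\leq\eta^3/2$, and set
\[
n=\left\lceil\frac{2(m+1)^2}{\eta^3}\binom m{\leq D}\right\rceil,\qquad\Psi(x,y)=\sum_{|F|\leq D}\rho^{|F|}\chi_F(x)\psi_F(y)\;.
\]
Then $D\leq C\log(m/\eta)$, so $n$ satisfies the announced bound. If $Y'\sim Q_2$ is independent of $X$, then $\E\,\Psi(X,Y')^2\leq\binom m{\leq D}$.

\textbf{Step 2: sampling.} Draw $y_1,\ldots,y_n$ independently from $Q_2$. For $I\subseteq\{0,1\}^m$, define
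\[
\phi_I(x)=\PP(Y\in I\mid X=x),\qquad\widehat\phi_I(x)=\frac1n\sum_{l=1}^n\Psi(x,y_l)\one\{y_l\in I\},\qquad e_I=\widehat\phi_I-\phi_I\;.
\]
The mean of $\widehat\phi_I$ is the part of degree at most $D$ of $\phi_I$. By Parseval's identity and the bias--variance decomposition,
\begin{equation}\label{eq:biasvariance}
\E\,e_I(X)^2\leq\rho^{2D}Q_2(I)+\frac1n\,\E\bigl[\Psi(X,Y')^2\one\{Y'\in I\}\bigr]\;.
\end{equation}

Fix a total order $\prec$ on the cube along which $v$ is non-decreasing. We use the dyadic argument of Rademacher and Menshov. For $0\leq j\leq m$, partition the ordered cube into consecutive blocks of size $2^j$. Every initial segment is a disjoint union of at most $m+1$ blocks, and $I\mapsto e_I$ is additive. By the Cauchy--Schwarz inequality, and by summing \eqref{eq:biasvariance} over each of the $m+1$ partitions,
\[
\E\max_{I\text{ initial}}e_I(X)^2\leq(m+1)\sum_{I\text{ block}}\E\,e_I(X)^2\leq(m+1)^2\Bigl(\rho^{2D}+\frac1n\binom m{\leq D}\Bigr)\leq\eta^3\;.
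\]
Call $x$ \emph{good} if $|e_I(x)|\leq\eta$ for all initial segments $I$. By Markov's inequality, we can fix a sample for which $X$ is good with probability at least $1-\eta$.

\textbf{Step 3: the map $J$.} Sort the sample so that $y_1\preceq\cdots\preceq y_n$. For $j\leq n$, put $t_j=v(y_j)$ and $I_j=\{y:y\prec y_j\}$. Put also $t_{n+1}=+\infty$ and $I_{n+1}=\{0,1\}^m$. Since $\widehat\phi_{I_1}=0$, we can define
\[
J(x)=\max\bigl\{j\in[n+1]:\widehat\phi_{I_j}(x)\leq\eta\bigr\}\;.
\]
For $j\leq n$, the sample points in $I_j$ are those listed before the first occurrence of $y_j$. Thus $J$ is determined by the list $(y_1,\ldots,y_n)$, and it belongs to a set $\cJ$ of at most $2^{mn}$ maps that does not depend on $v$.

Let $x$ be good. Since $\{v<t_{J(x)}\}\subseteq I_{J(x)}$, we have
\[
\PP\bigl(v(Y)<t_{J(x)}\mid X=x\bigr)\leq\phi_{I_{J(x)}}(x)\leq2\eta\;.
\]
Adding the probability that $X$ is not good gives the first inequality of the lemma.

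For the second one, let $y^*$ be the first point for $\prec$ among those satisfying $y\geq x$, and let $I=\{y:y\prec y^*\}$. Then $\phi_I(x)=0$, so $\widehat\phi_I(x)\leq\eta$. Let $j$ be the first index with $y_j\notin I$, or $j=n+1$ if there is none. The sets $I$ and $I_j$ contain the same sample points, so $\widehat\phi_{I_j}(x)\leq\eta$ and $J(x)\geq j$. Hence
\[
t_{J(x)}\geq t_j\geq v(y^*)=\min_{y\geq x}v(y)
\]
for every good $x$, which concludes the proof. \qed

\end{document}
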